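# A short proof of the edge optimality conditions for maximization over a pointed polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Hungerford showed that first and second-order optimality conditions over a polyhedron whose constraint matrix has full column rank can be stated in terms of edge directions. We give a short proof of their results under the same hypotheses. One extremal argument, in which a segment is pushed against the constraints, replaces the theory of extreme rays and the reduction to a vertex. Sufficiency is then proved directly, without the classical second-order sufficiency theorems. Beyond calculus and linear algebra, the only tool is Farkas' lemma. We also recover the optimality conditions for the separator problems, and the polynomial-time test of local optimality for edge-convex quadratics subject to a box and a fixed number of other linear constraints.

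## 1 Introduction

We study the problem

$$\max\ f(x)\quad\text{subject to}\quad x\in\mathcal P=\{x\in\mathbb R^n: Ax\le b\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n$ and $f$ is continuously differentiable. The polyhedron may be unbounded, degenerate, or of dimension less than $n$. For $x\in\mathcal P$, write $\mathcal A(x)=\{i:A_ix=b_i\}$ for the active set. The cone of feasible directions and the critical cone are

$$\mathcal F(x)=\{d: A_id\le 0\text{ for all }i\in\mathcal A(x)\},\qquad \mathcal C(x)=\{d\in\mathcal F(x):\nabla f(x)d=0\}.$$

If $x^*\in\mathcal P$, then $\mathcal P-x^*\subset\mathcal F(x^*)$, and $x^*+d\in\mathcal P$ for every sufficiently short $d\in\mathcal F(x^*)$. A local maximizer $x^*$ therefore satisfies

$$\nabla f(x^*)d\le0\quad\text{for all }d\in\mathcal F(x^*).\tag{1.2}$$

If $f$ is twice continuously differentiable, a Taylor expansion along $d$ also gives

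$$d^{\mathsf T}\nabla^2f(x^*)d\le 0\quad\text{for all }d\in\mathcal C(x^*).\tag{1.3}$$

For quadratic $f$, these two conditions characterize local maximizers [2,3], but testing local optimality is NP-hard in general [10].

Hager and Hungerford [4] proved that both cones are generated by the edge directions they contain, provided in the case of $\mathcal C(x^*)$ that (1.2) holds. They deduced finite optimality tests, which are necessary and sufficient when $f$ is quadratic and convex along the edge directions. Their proof has four stages:

1. At a vertex, Klee's theorem on extreme rays [8] is applied, and the rays are identified with edges of $\mathcal P$.
2. Any other point is joined to a vertex of its face, and the displacement is decomposed by a second use of Klee's theorem.
3. The critical cone is described through Karush–Kuhn–Tucker multipliers.
4. Sufficiency is obtained from the Contesse–Borwein theorem [2,3] for quadratics, and from the second-order sufficiency theorem [11, Theorem 12.6] for other functions.

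The proof below uses none of these stages. Given a linear function that increases along a feasible direction, we take a segment on which it increases and on which as many constraints as possible are active. That segment lies in an edge. All points of $\mathcal P$ are treated alike, and no vertex is constructed. For sufficiency, we reach any nearby feasible point from $x^*$ in two straight moves, neither of which increases $f$.

The results are those of [4]; our contribution is the proof, and several of its ingredients have precedents. At a vertex of a polytope, Lemma 2.1 is the familiar optimality criterion of the simplex method. It can be derived from vertex figures [13, Lemma 3.6], and it underlies the use of edge directions in [12]. Moving until another constraint becomes active is the textbook construction of a vertex [1, Chap. 2], also used in [4]. We apply this move to a segment instead of a point, breaking ties as in a lexicographic ratio test. Separating the generators of a cone according to whether the gradient annihilates them is a device from the proof of the quadratic sufficiency theorem; see [9, Theorem 3.4]. The short necessity argument in Proposition 3.2 and the counting idea in Sect. 4 are taken from [4].

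Section 2 treats the cones and Sect. 3 the optimality conditions; together they contain the whole proof of the main result. Sections 4 and 5 recover the complexity bound and the applications to graph separators.

**Notation** Gradients are row vectors. $A_i$ is row $i$ of $A$, and $A_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. The set of finite nonnegative combinations of elements of $\mathcal S$ is $\operatorname{span}_+(\mathcal S)$, with $\operatorname{span}_+(\emptyset)=\{0\}$. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum.

## 2 Edge generation of the cones

An *edge* of $\mathcal P$ is a one-dimensional set of the form $\{x\in\mathcal P:A_{\mathcal I}x=b_{\mathcal I}\}$; it may be unbounded. Following [4], we call $\mathcal D\subset\mathbb R^n$ a *reflective edge description* if $\mathcal D=-\mathcal D$ and each edge is parallel to a nonzero element of $\mathcal D$. Additional vectors are allowed. There are finitely many edges, so every reflective edge description contains a finite one.

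Throughout Sects. 2 and 3, $A$ has rank $n$, $\mathcal D$ is a reflective edge description of $\mathcal P$, and $x^*\in\mathcal P$.

**Lemma 2.1** *If a row vector $c$ satisfies $cd>0$ for some $d\in\mathcal F(x^*)$, then $c\delta>0$ for some $\delta\in\mathcal F(x^*)\cap\mathcal D$.*

*Proof* Call a pair $(p,q)$ of points of $\mathcal P$ *admissible* if

$$\mathcal A(p)\supset\mathcal A(x^*)\quad\text{and}\quad c(q-p)>0 .$$

The pair $(x^*,x^*+\alpha d)$ is admissible for small $\alpha>0$. Choose an admissible pair for which $\mathcal I=\mathcal A(p)\cap\mathcal A(q)$ has the most elements. The null space of $A_{\mathcal I}$ contains $q-p\ne0$, and we claim that it is one-dimensional.

If not, it contains a vector $u\neq0$ with $cu=0$. Since $A$ has rank $n$, some index $k$ has $A_ku\ne0$. Take $k\in\mathcal A(p)$ if possible, and choose the sign of $u$ so that $A_ku>0$. Push each $z\in\mathcal P$ along $u$ as far as the constraints allow, to the point

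$$z'=z+t(z)u\in\mathcal P,\qquad t(z)=\min\left\{\frac{b_j-A_jz}{A_ju}\;:\;A_ju>0\right\}.$$

Then $\mathcal A(p')\supset\mathcal A(p)$: either $k\in\mathcal A(p)$ and $t(p)=0$, or $A_iu=0$ for every $i\in\mathcal A(p)$.

The finitely many ratios are continuous in $z$. Hence we can take $z=p+\epsilon(q-p)$, with $0<\epsilon\le1$ so small that an index $j$ attaining the minimum at $z$ also attains it at $p$. Constraint $j$ is active at both $p'$ and $z'$. So are the constraints in $\mathcal I$, because $A_{\mathcal I}u=0$, and $j\notin\mathcal I$ because $A_ju>0$. Since $c(z'-p')=\epsilon\,c(q-p)>0$, the pair $(p',z')$ is admissible. This contradicts the choice of $(p,q)$ and proves the claim.

Thus $\{x\in\mathcal P:A_{\mathcal I}x=b_{\mathcal I}\}$ is an edge through $p$ and $q$, and $\mathcal D$ contains a positive multiple $\delta$ of $q-p$. We have $c\delta>0$, and $\delta\in\mathcal F(x^*)$ because $A_i(q-p)=A_iq-b_i\le0$ for $i\in\mathcal A(x^*)$. □

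We use Farkas' lemma in the following form [7, Theorem 5]: *if $\mathcal S\subset\mathbb R^n$ is finite and $d\notin\operatorname{span}_+(\mathcal S)$, then some linear function is positive at $d$ and nonpositive on $\mathcal S$.*

**Corollary 2.2** *Let the row vector $c$ be nonpositive on $\mathcal F(x^*)$, and put $\mathcal K=\{d\in\mathcal F(x^*):cd=0\}$. Then*

$$\mathcal K=\operatorname{span}_+(\mathcal K\cap\mathcal D).\tag{2.1}$$

*Proof* The inclusion $\supset$ is clear, and for the other we may assume that $\mathcal D$ is finite. By Lemma 2.1 and Farkas' lemma, every $d\in\mathcal F(x^*)$ is a sum $\sum\alpha_id^i$ with $\alpha_i>0$ and $d^i\in\mathcal F(x^*)\cap\mathcal D$. If $cd=0$, the nonpositive numbers $\alpha_i\,cd^i$ add up to zero, so each $d^i$ lies in $\mathcal K$. □

Three choices of $c$ give Lemma 2.1 and Corollary 2.2 of [4]:

- $c=0$ gives $\mathcal K=\mathcal F(x^*)$.
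- $c=\sum_{i\in\mathcal I}A_i$, for any $\mathcal I\subset\mathcal A(x^*)$, gives $\mathcal K=\{d\in\mathcal F(x^*):A_{\mathcal I}d=0\}$.
- $c=\nabla f(x^*)$, when (1.2) holds, gives $\mathcal K=\mathcal C(x^*)$.

## 3 Optimality conditions along edges

The first-order result needs only the lemma.

**Proposition 3.1** *For continuously differentiable $f$, condition (1.2) is equivalent to*

$$\nabla f(x^*)d\le0\quad\text{for all }d\in\mathcal F(x^*)\cap\mathcal D.\tag{3.1}$$

*Proof* Clearly (1.2) implies (3.1). The converse is Lemma 2.1 with $c=\nabla f(x^*)$. □

The second-order results concern the condition

$$(d^1)^{\mathsf T}\nabla^2f(x^*)\,d^2\le0\quad\text{for all }d^1,d^2\in\mathcal C(x^*)\cap\mathcal D\tag{3.2}$$

and the edge-convexity hypothesis

$$d^{\mathsf T}\nabla^2f(x^*)\,d\ge0\quad\text{for all }d\in\mathcal D.\tag{3.3}$$

**Proposition 3.2** *Let $f$ be twice continuously differentiable, and assume (3.1).*

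1. *If all the inequalities in (3.2) hold strictly, or if $f$ is quadratic and (3.2) holds, then $x^*$ is a local maximizer of (1.1).*
2. *If $x^*$ is a local maximizer of (1.1) and (3.3) holds, then (3.2) holds.*

*Proof* For part 1, we may assume that $\mathcal D$ is finite. Split $\mathcal F(x^*)\cap\mathcal D$ into the set $\mathcal D_0$ on which $\nabla f(x^*)d=0$ and the set $\mathcal D_1$ on which $\nabla f(x^*)d<0$. Under either hypothesis there is an open ball $\mathcal B$ centered at $x^*$ such that, for all $z\in\mathcal B\cap\mathcal P$,

$$(d^1)^{\mathsf T}\nabla^2f(z)\,d^2\le0\quad(d^1,d^2\in\mathcal D_0),\qquad \nabla f(z)d\le0\quad(d\in\mathcal D_1).\tag{3.4}$$

Shrink $\mathcal B$ so that the constraints inactive at $x^*$ hold throughout it.

By Corollary 2.2, each $x\in\mathcal P$ can be written as

$$x=x^*+v+w,\qquad v\in\operatorname{span}_+(\mathcal D_0),\quad w\in\operatorname{span}_+(\mathcal D_1).$$

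Fix $\eta>0$ with $\eta\|d\|\le-\nabla f(x^*)d$ for all $d\in\mathcal D_1$. The triangle inequality gives

$$\eta\|w\|\le-\nabla f(x^*)w=-\nabla f(x^*)(x-x^*).$$

So when $x$ is close enough to $x^*$, both $x$ and $y=x-w=x^*+v$ lie in $\mathcal B$. Moreover, $y\in\mathcal P$ because $v\in\mathcal F(x^*)$. Since $\nabla f(x^*)v=0$, Taylor's theorem on the segments $[x^*,y]$ and $[y,x]$ gives points $z^1,z^2\in\mathcal B\cap\mathcal P$ with

$$f(y)-f(x^*)=\tfrac12\,v^{\mathsf T}\nabla^2f(z^1)\,v,\qquad f(x)-f(y)=\nabla f(z^2)\,w .$$

Both quantities are nonpositive by (3.4). Hence $f(x)\le f(x^*)$.

For part 2, let $Q=\nabla^2f(x^*)$ and $d^1,d^2\in\mathcal C(x^*)\cap\mathcal D$. Applying (1.3) to $d^1+d^2\in\mathcal C(x^*)$, and (3.3) to $d^1$ and $d^2$, yields

$$2(d^1)^{\mathsf T}Qd^2=(d^1+d^2)^{\mathsf T}Q(d^1+d^2)-(d^1)^{\mathsf T}Qd^1-(d^2)^{\mathsf T}Qd^2\le0 .\qquad\square$$

Since every local maximizer satisfies (1.2), the characterization in [4, Corollary 3.3] follows.

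**Corollary 3.3** *Let $A$ have rank $n$, let $\mathcal D$ be a reflective edge description of $\mathcal P$, and let $f$ be a quadratic satisfying (3.3). A point $x^*\in\mathcal P$ is a local maximizer of (1.1) if and only if (3.1) and (3.2) hold.*

## 4 Complexity with box constraints

Let $\mathcal P_B=\{x:Ax\le b,\ \ell\le x\le u\}$, where $A$ is now any $m\times n$ matrix and each variable has at least one finite bound. The bounds ensure that the full constraint matrix has rank $n$.

**Corollary 4.1** *Fix $m$. Let $f$ be a quadratic whose Hessian $Q$ satisfies $d^{\mathsf T}Qd\ge0$ whenever $d$ is parallel to an edge of $\mathcal P_B$. Then a number of arithmetic operations polynomial in $n$ suffices to decide whether a given feasible point is a local maximizer of $f$ over $\mathcal P_B$.*

*Proof* The direction of an edge spans the null space of $n-1$ independent rows chosen from $A$ and the identity matrix. There are at most $\binom{m+n}{n-1}=O(n^{m+1})$ such choices. For each, compute a nonzero null vector $d$, and place $\pm d$ in $\mathcal D$ if $d^{\mathsf T}Qd\ge0$. No edge direction is discarded, so $\mathcal D$ is a reflective edge description, and it satisfies (3.3) by construction. By Corollary 3.3, it remains to check $O(n^{2m+2})$ inequalities. □

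## 5 Separator problems

Let $H$ be the identity plus the adjacency matrix of a simple graph on $\{1,\dots,n\}$, and let

$$\mathcal X(\ell,u)=\{x:0\le x\le\mathbf 1,\ \ell\le\mathbf 1^{\mathsf T}x\le u\}.$$

The vertex and edge separator programs studied in [4] are, respectively,

$$\max\ c^{\mathsf T}(x+y)-\gamma x^{\mathsf T}Hy\quad\text{over}\quad\mathcal X(\ell_a,u_a)\times\mathcal X(\ell_b,u_b),\tag{5.1}$$

$$\max\ -(\mathbf 1-x)^{\mathsf T}Hx\quad\text{over}\quad\mathcal X(\ell,u),\tag{5.2}$$

where $\gamma>0$. An extra index lets us dispense with the case tables of [4]. Put $e_0=0$ and $h_{ij}=e_i^{\mathsf T}He_j$ for $0\le i,j\le n$. Choosing rows as in Sect. 4 shows that the vectors $e_i-e_j$ with $0\le i,j\le n$ and $i\ne j$ form a reflective edge description of $\mathcal X(\ell,u)$.

By Farkas' lemma, a gradient $g$ satisfies (1.2) at $x\in\mathcal X(\ell,u)$ exactly when $g^{\mathsf T}+\mu+\lambda\mathbf 1=0$ for some multipliers obeying

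$$\mu_i>0\Rightarrow x_i=0,\quad \mu_i<0\Rightarrow x_i=1,\quad \lambda>0\Rightarrow\mathbf 1^{\mathsf T}x=\ell,\quad\lambda<0\Rightarrow\mathbf 1^{\mathsf T}x=u.$$

(These are the signs in [5, (4.2)]; they are printed reversed in [4].) Fix such multipliers and define

$$\mathcal U=\{i\ge1:\mu_i=0,\ x_i<1\},\qquad\mathcal W=\{i\ge1:\mu_i=0,\ x_i>0\}.$$

If $\lambda=0$, add the index $0$ to $\mathcal U$ when $\mathbf 1^{\mathsf T}x>\ell$, and to $\mathcal W$ when $\mathbf 1^{\mathsf T}x<u$. For a feasible direction $d$, the numbers $\mu_id_i$ and $\lambda\mathbf 1^{\mathsf T}d$ are nonnegative and sum to $-gd$. Consequently, for $i\neq j$,

$$e_i-e_j\in\mathcal C(x)\iff i\in\mathcal U\text{ and }j\in\mathcal W.\tag{5.3}$$

For (5.1), subscripts $a$ and $b$ denote the sets belonging to $x$ and $y$.

**Theorem 5.1** *A feasible point of (5.1) is a local maximizer if and only if it satisfies the first-order condition and*

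$$h_{ik}+h_{jl}\ge h_{il}+h_{jk}\quad\text{for all }i\in\mathcal U_a,\ j\in\mathcal W_a,\ k\in\mathcal U_b,\ l\in\mathcal W_b.\tag{5.4}$$

*Proof* An edge of a product is an edge of one factor times a vertex of the other. We may therefore let $\mathcal D$ consist of the nonzero vectors $(e_i-e_j,0)$ and $(0,e_k-e_l)$. The Hessian form vanishes on two vectors of the same type, so (3.3) holds. On a mixed pair it equals $-\gamma(h_{ik}+h_{jl}-h_{il}-h_{jk})$. Since (5.4) is trivial when $i=j$ or $k=l$, the claim follows from (5.3) and Corollary 3.3. □

In the labeling of [4, Theorem 5.1], inequality (5.4) is (V5) when no index is zero, and (V2) or (V3) when exactly one is. It is (V4) when $i=l=0$ or $j=k=0$. All other cases hold automatically.

**Theorem 5.2** *A feasible point of (5.2) is a local maximizer if and only if it satisfies the first-order condition and $h_{ij}=1$ for all distinct $i\in\mathcal U$ and $j\in\mathcal W$.*

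*Proof* The Hessian is $2H$, and $(e_i-e_j)^{\mathsf T}H(e_i-e_j)=h_{ii}+h_{jj}-2h_{ij}\ge0$, so Corollary 3.3 applies. For distinct $i\in\mathcal U$ and $j\in\mathcal W$, condition (3.2) gives $2h_{ij}\ge h_{ii}+h_{jj}\ge1$, and hence $h_{ij}=1$.

Conversely, assume the stated condition, and let $e_i-e_j$ and $e_k-e_l$ be nonzero critical directions. Then $h_{ij}=h_{kl}=1$, so none of the four indices is zero. It follows that $h_{il}=h_{jk}=1$. Thus $h_{ik}+h_{jl}-h_{il}-h_{jk}\le0$, which is (3.2). □

This is [4, Theorem 6.1], first obtained in [6]. Nonzero indices give its condition (E2), and $h_{i0}=h_{0j}=0$ gives (E3).

## 6 Conclusions

For a constraint matrix of full column rank, the edge optimality conditions rest on one observation. A feasible segment along which a linear function increases can be pushed, orthogonally to that function, until part of it lies in an edge, without releasing any constraint active at its initial point. This gives the first-order condition at once, and Farkas' lemma turns it into the generation of the cones. The second-order conditions then follow from Taylor's theorem, with one sufficiency argument serving both quadratic and general twice continuously differentiable objectives.
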